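# Controlled Markov chains with constraints and a prescribed initial law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ergodic control under $m$ ergodic constraints for a Markov chain with countably many states, a compact action space, continuous transition probabilities and nonnegative continuous running costs. The initial law is prescribed, and nothing is assumed about the communicating classes. Costs are expectations of pathwise upper averages. We impose a condition on the running costs at infinity, which is void when their sum tends to infinity. Every strategy with finite costs is then matched or improved, in all $m+1$ costs, by one that plays a fixed action at all but at most $m$ states, uses at most $m$ additional actions in all, and is stationary apart from a single switch. The bound $m$ is sharp and the switch cannot be omitted. If the problem is feasible with finite cost, an optimal strategy of this form exists whenever the attainable ergodic occupation measures form a closed set. For unichain models this set is closed and no switch is needed.

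**Keywords.** Multichain Markov decision processes; ergodic control; constraints; limited randomization; stopping laws.

## 1. Introduction

Borkar (1990), extending a theorem of Ross (1989) on finite models, proved that ergodic control on a countable state space with $m$ ergodic constraints admits an optimal stable stationary strategy that randomizes in at most $m$ states. He assumed that every stationary strategy makes the chain irreducible, that stability survives a change of strategy at finitely many states, and that each running cost exceeds its bound at infinity. Borkar (1994) obtained such a stationary optimum under much weaker conditions. [Related results are in Sennott (1993), Altman (1999) and Hernández-Lerma et al (2003).] Here we treat chains with an arbitrary class structure, started from a prescribed law. We drop the first two assumptions and weaken the third. We show that any strategy with finite costs can be replaced, without increasing any cost, by one that uses at most $m$ actions more than a nonrandomized stationary strategy and has one bit of memory, which changes only once.

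The convex analytic method minimizes over all ergodic occupation measures. For a reducible chain this amounts to letting the controller choose the initial law, which is not possible when some decisions or failures are irreversible. With the initial law given, stationary strategies are inadequate even for two states. For finite state and action spaces the problem was solved by Derman & Veinott (1972) and Hordijk & Kallenberg (1984). The closest result to ours is that of Brázdil et al (2014), who show for finite models that a switch between two stationary modes suffices. These arguments rest on finite linear programs. In our setting there may be infinitely many recurrent classes, the time taken to reach them may have infinite mean, and the set of attainable occupation measures need not be closed. We know of no earlier bound on the number of additional actions in this setting.

For discounted and total costs, such bounds were proved by Feinberg & Shwartz (1996) and, with actions counted over state–time pairs, by López-Caro et al (2026). Piunovskiy & Zhang (2023) and Dufour & Prieto-Rumeau (2025) obtain finite mixtures of nonrandomized stationary strategies for total cost problems with finite occupation measures. Our main tool, lemma 3.2, is also a total cost result. It preserves the cost vector and almost sure termination without requiring a finite mean lifetime.

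Our criterion is the expectation of the pathwise upper average. For bounded running costs the results also hold for the upper limit of the expected averages. An optimal strategy need not exist, even with three states and no constraints, so the main theorem is a statement about replacing a given strategy. Existence is treated in a second theorem, which contains that of Borkar (1990).

The problem is formulated in §2. In §3 we reduce it to one about occupation measures and prove the total cost lemma. The main results and the examples that delimit them are in §4.

## 2. Notation and problem description

The state space $S$ is $\{1,2,\dots\}$ or a finite set, and the action space $D$ is compact metric. The transition probabilities $p(i,j,u)$ are continuous in $u$. The running cost $k=(k_0,\dots,k_m):S\times D\to[0,\infty)^{m+1}$ is continuous. The initial state $X_0$ has a prescribed law $\nu$. We write $P(\cdot)$ for spaces of probability measures with the weak topology. Inequalities between vectors are componentwise, and $c'\ll c$ means strict inequality in every component.

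A *strategy* $\sigma$ chooses the action $U_n$ as a Borel function of $(\zeta,X_0,\dots,X_n)$, where the seed $\zeta$ is uniform on $[0,1]$ and independent of $X_0$. Given these variables, $X_{n+1}$ has law $p(X_n,\cdot,U_n)$. This covers all randomized history-dependent strategies. A strategy is *pure* if it ignores the seed. Stopping times may depend on the seed. A stationary randomized strategy (SRS) $\Phi$ draws the action at $i$ from a fixed $\Phi_i\in P(D)$. Put

$$J_l(\sigma)=E\Big[\limsup_{n\to\infty}\frac1n\sum_{t<n}k_l(X_t,U_t)\Big],\qquad J=(J_0,\dots,J_m).$$

Given real numbers $\alpha_1,\dots,\alpha_m$, the problem is to

$$\text{minimize } J_0(\sigma)\quad\text{subject to}\quad J_l(\sigma)\le\alpha_l,\quad 1\le l\le m. \tag{1}$$

The *mean empirical measures* of $\sigma$ are $\eta_n=n^{-1}\sum_{t<n}P((X_t,U_t)\in\cdot\,)$.

A *one-switch strategy* consists of laws $\Psi_i\in P(D\cup\{*\})$, $i\in S$, and an SRS $\Phi$. At state $i$ it draws from $\Psi_i$ until the symbol $*$ first appears. From that step on it follows $\Phi$. It is *stable* if, almost surely, the switch occurs and does so at a state that is positive recurrent under $\Phi$.

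A *menu* is a family $A=(A(i))$ of nonempty finite sets of actions whose *excess*

$$N(A)=\sum_i(|A(i)|-1)$$

is finite. A strategy *conforms* to $A$ if $U_n\in A(X_n)$ a.s. for all $n$. A measure on $S\times D$ conforms to $A$ if it is carried by the pairs $(i,u)$ with $u\in A(i)$.

For a measure $\mu$ on $S\times D$, let $\bar\mu$ be its state marginal and let $k(\mu)=\int k\,d\mu$. The set $G$ of *ergodic occupation measures* consists of the $\mu\in P(S\times D)$ with

$$\bar\mu(j)=\int p(\cdot,j,\cdot)\,d\mu,\qquad j\in S. \tag{2}$$

It is closed and convex. Write $\mu\in G$ as $\bar\mu(i)\Phi^\mu_i(du)$. The support of $\bar\mu$ splits into closed positive recurrent classes of $\Phi^\mu$, which we call the *classes of* $\mu$. Thus $\mu=\sum_C\bar\mu(C)\mu^C$, where $\mu^C\in G$ is the normalized restriction to $C\times D$. Under $\Phi^\mu$, from any state of $C$, the averages of $k$ converge a.s. to $k(\mu^C)$. Put

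$$N(\mu)=\sum_{i:\,\bar\mu(i)>0}(|\operatorname{supp}\Phi^\mu_i|-1)\le\infty .$$

A *stopping law* for $\nu$ is the law of $X_\tau$ for some strategy and some a.s. finite stopping time $\tau$. The *attainable* ergodic occupation measures are

$$G(\nu)=\{\mu\in G:\ \bar\mu\text{ is a stopping law for }\nu\}.$$

We write $G(\nu;A)$ when both $\mu$ and the strategy are required to conform to the menu $A$. If $\mu\in G(\nu)$, then following $\Phi^\mu$ from time $\tau$ on gives $J=k(\mu)$. Two observations will be used repeatedly.

(a) From any state $j$ in a class $C$ of $\mu$, the strategy $\Phi^\mu$ a.s. reaches any chosen state of $C$. We call this *travelling in* $C$. Since the target may be drawn at random, every law on $C$ is a stopping law for $\delta_j$.

(b) $G(\nu)$ is convex. If $\pi$ is a stopping law for $\nu$ and $\mu_j\in G(\delta_j)$ whenever $\pi(j)>0$, then $\sum_j\pi(j)\mu_j\in G(\nu)$.

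Let $K_\infty$ be the set of finite vectors that are limits of $k(i_n,u_n)$ with $i_n\to\infty$. Our condition at infinity is the following.

**(P)** *For every $c\in K_\infty$ there is $c'\ll c$ such that, for each $j\in S$, some $\mu\in G(\delta_j)$ has $k(\mu)\le c'$.*

The condition is void if $S$ is finite or if $\inf_u\sum_lk_l(i,u)\to\infty$. It also holds under the assumptions of Borkar (1990). There every $c\in K_\infty$ satisfies $c\gg(\alpha_0,\alpha_1,\dots,\alpha_m)$, where $\alpha_0$ is the constrained infimum over $G$. So a nearly optimal feasible $\mu\in G$ has $k(\mu)\ll c$, and irreducibility puts $\mu$ in every $G(\delta_j)$.

We shall also use the standard fact that the mean of an integrable random vector in $\mathbb R^d$ lies in the convex hull of any set that contains the vector a.s.

## 3. Preliminaries

The first lemma shows that a state which is visited infinitely often, even one selected with knowledge of the whole future, can be reproduced in law by stopping. The use of Lévy's zero–one law to pass from tail events to stopping rules comes from gambling theory (Sudderth 1971). We add a rejection step to obtain the exact law.

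**Lemma 3.1.** *Fix a strategy $\sigma$. Let $Z$ be an $S$-valued measurable function of $(\zeta,X_0,X_1,\dots)$ such that, a.s., $X_n=Z$ for infinitely many $n$. Then the law of $Z$ is a stopping law for $\nu$.*

*Proof.* We condition on the seed and take $\sigma$ to be pure. All probabilities below are Borel functions of the seed, so the resulting strategies can be combined.

Call a history $h=(i_0,\dots,i_n)$ of positive probability *marked* if $P(Z=i_n\mid h)>1/2$. By Lévy's zero–one law, a.s. for all large $n$, the history at time $n$ is marked exactly when $X_n=Z$. The successive marked histories therefore form an infinite sequence. It is a Markov chain on a countable set, with kernel $K$, say. Divide it into *runs*, that is, maximal stretches of histories with the same last state. Almost surely there are finitely many runs, and the final one is infinite with last state $Z$.

The new strategy follows $\sigma$ up to the first marked history and stores it. Whenever a history $h$ has just been stored, the chain is at the last state of $h$, and the controller proceeds as follows.

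1. Using private randomness, simulate the $K$-chain from $h$. If its first run is infinite, stop. Otherwise let $g$ be the last history in that run. It ends at the current state.
2. Control the actual chain as $\sigma$ would after the history $g$, until the extension $g'$ of $g$ so obtained is marked.
3. If $g'$ ends at the same state as $g$, discard it and repeat step 2 with the same $g$. Otherwise store $g'$ and return to step 1.

The trials in step 2 are independent with law $K(g,\cdot)$. A history $g$ that ends a run with positive probability gives positive probability to a change of last state. Hence some trial is accepted a.s., and the accepted history has law $K(g,\cdot)$ conditioned on such a change. By the Markov property, this is the law of the first history of the next run, given that the current run ends at $g$.

The sequence of stored histories thus has the same law as the sequence of first histories of the runs under $\sigma$. It is a.s. finite, and the state at which the controller stops has the law of $Z$. QED

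**Corollary 3.1.** *Every limit point $\mu\in P(S\times D)$ of the mean empirical measures of a strategy belongs to $G(\nu)$.*

*Proof.* We have

$$\bar\eta_n(j)-\int p(\cdot,j,\cdot)\,d\eta_n\longrightarrow0,\qquad j\in S, \tag{3}$$

because the left side equals $(P(X_0=j)-P(X_n=j))/n$. So $\mu\in G$.

Let $F_n(j)$ be the fraction of times $t<n$ with $X_t=j$. Choose a subsequence along which $\eta_n\to\mu$ and, for each $j$, $F_n(j)$ converges weakly in $L^2$ to some $F(j)$. Then $F(j)\ge0$, $\sum_jF(j)\le1$ and $EF(j)=\bar\mu(j)$. Hence $\sum_jF(j)=1$ a.s. Also, $F(j)=0$ a.s. on the event that $j$ is visited finitely often. Enlarge the seed by an independent uniform variable and use it to draw $Z$ from $F$. Then $Z$ has law $\bar\mu$, and lemma 3.1 applies. QED

A *terminating model* has a countable state set, a Borel set of actions at each state, and substochastic Borel transition probabilities $p(i,j,a)$. The missing mass is the probability of termination. We need the following theorem.

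**Theorem (Ornstein 1969).** *Consider a terminating model with countably many actions and a nonnegative one-step reward. Suppose that the supremum $V(i)$ of the expected total reward is finite for every initial state $i$. Then for each $\varepsilon>0$ there is a nonrandomized stationary strategy that earns at least $(1-\varepsilon)V(i)$ from every $i$.*

Now give a terminating model an initial law and a Borel cost $r(i,a)\in[0,\infty)^d$. Call a strategy *proper* if it terminates a.s. and its expected total cost vector is finite. Its mean lifetime may be infinite.

**Lemma 3.2.** *The cost vector $v$ of any proper strategy is also the cost vector of a proper strategy that conforms to a menu.*

*Proof.* We construct a stationary strategy $f$ whose costs agree with those of the given strategy modulo a subspace $L$. We then correct the error in $L$ by changes at finitely many histories. Throughout, $|\cdot|$ is the $\ell^1$ norm.

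*Step 1: the subspace.* Conditioning on the seed and using the fact at the end of §2, we may suppose that the given strategy $\sigma$ is a finite mixture of proper pure strategies. [For this reduction see Feinberg (1996) and Main & Randour (2025).] A history now includes the index of the component. Only unterminated histories $h$ of probability $P(h)>0$ are considered, and there are countably many. Discard the states and state–action pairs that occur in none of them.

Let $g(h)$ be the expected remaining cost at $h$, including the current step. Let $L$ be the linear span of the differences $g(h')-g(h)$ over pairs of histories with the same last state. The coset of $g(h)$ in $\mathbb R^d/L$ depends only on the last state $i$; call it $H(i)$. For every remaining pair $(i,a)$,

$$H(i)=r(i,a)+\sum_jp(i,j,a)H(j)\quad\text{in }\mathbb R^d/L, \tag{4}$$

and the series converges absolutely.

Put $s(i,a)=|r(i,a)|+1-\sum_jp(i,j,a)$. A proper strategy with cost vector $g$ has expected total $s$-cost $1+|g|$. Call a pure strategy from $i$ *good* if it is proper and its expected remaining cost lies in $H(j)$ after every history ending at $j$, for all $j$. Continuations of the components of $\sigma$ are good, as are continuations of good strategies.

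Let $W(i)$ be the infimum of the expected total $s$-cost over good strategies from $i$. Then $1\le W(i)<\infty$, and the quotient norm of $H(i)$ is at most $W(i)$. Moreover

$$1\le\rho(i,a):=\frac{s(i,a)+\sum_jp(i,j,a)W(j)}{W(i)}<\infty. \tag{5}$$

Finiteness follows by considering a history at which $\sigma$ plays $(i,a)$. For the lower bound, play $a$ and then follow a good strategy within $\varepsilon$ of $W(j)$ from the next state $j$. The result is good by (4).

*Step 2: the stationary strategy.* Consider the auxiliary terminating model with transition probabilities $\rho^{-2}p$ and reward $\rho^{-2}s$, and let $V$ be its value. Since $\rho^{-2}(s+\sum_jpW)=W/\rho\le W$, we have $V\le W$.

Conversely, take a good strategy from $i$. Let $s_t,\rho_t$ be the values at time $t$ in the original model, and let $\Pi_t=(\rho_0\cdots\rho_t)^{-1}$. After termination set $s=W=0$ and $\rho=1$. Then $EW(X_n)\to0$, since it is bounded by the tail of a finite expected total cost. Iterating (5) gives $W(i)=E\sum_t\Pi_ts_t$. By the Cauchy–Schwarz inequality,

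$$W(i)^2\le E\sum_t\Pi_t^2s_t\cdot E\sum_ts_t\le V(i)\,E\sum_ts_t .$$

Taking the infimum over good strategies shows that $V=W$.

By Ornstein's theorem there is a nonrandomized stationary $f$ whose auxiliary reward $Y$ satisfies $\frac34W\le Y\le W$. Let $P_f$ be its transition matrix in the original model, and evaluate $s,\rho$ at $(i,f(i))$. Then $s+P_fW=\rho W$ and $s+P_fY=\rho^2Y$. The nonnegative function $W'=3W-2Y$ therefore satisfies

$$W'-s-P_fW'=(\rho-1)\big(2(\rho+1)Y-3W\big)\ge0 .$$

Thus $c_f=\sum_nP_f^ns$ obeys

$$\tfrac34W\le Y\le c_f\le W'\le\tfrac32W. \tag{6}$$

It follows that $P_f^nW\le\frac43P_f^nc_f\to0$. Since $W\ge1$, the strategy $f$ is proper from every state. Iterating (4) and using $\|H\|\le W$, we see that its cost vector from $i$ lies in $H(i)$.

*Step 3: the correction.* Let $h,h'$ have the same last state. Modify $\sigma$ so that, on reaching $h$, it continues as it would after $h'$. The cost becomes $v+P(h)(g(h')-g(h))$, and all continuations of the components remain good. Choose pairs whose differences form a basis of $L$, and use each pair in both orders. This gives finitely many strategies whose costs have a convex hull that is a neighbourhood of $v$ in $v+L$. If $L=\{0\}$, take $\sigma$ alone.

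Enumerate the states. Let $T_n$ be the minimum of $n$ and the first time the chain is at a state outside the first $n$. In each of these finitely many strategies, change to $f$ at time $T_n$ if termination has not yet occurred. The new strategy is proper, and its cost differs from the old one by an element of $L$. By (6), the norm of the difference is at most $\frac52E\sum_{t\ge T_n}s_t$, computed under the old strategy. This tends to zero by dominated convergence.

For large $n$, therefore, $v$ is still a convex combination of the new costs. The corresponding mixture is proper and has cost $v$. It departs from $f$ at only finitely many histories, so it conforms to a menu. QED

The next lemma handles loss of mass at infinity. Its first half follows the compactification argument of Borkar (1990, lemma 3.3).

**Lemma 3.3.** *Assume (P). Let $\eta_n\in P(S\times D)$ be any sequence satisfying (3) whose state marginals are stopping laws for $\nu$. Let $v\in\mathbb R^{m+1}$ satisfy*

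$$\limsup_n\int(k_l\wedge M)\,d\eta_n\le v_l\qquad\text{for all }l\text{ and all }M<\infty. \tag{7}$$

*Then there is $\mu\in G$ with $k(\mu)\le v$ which either belongs to $G(\nu)$ or is a limit point of $(\eta_n)$ in $P(S\times D)$.*

*Proof.* Map $\eta_n$ by $(i,u)\mapsto(i,u,k(i,u))$ into the compact space $(S\cup\{\infty\})\times D\times[0,\infty]^{m+1}$, and pass to a convergent subsequence. The limit is carried by the closure of the graph of $k$. By (7), its last coordinate has mean at most $v$, and so is a.s. finite.

Let $\eta$ be the part of the limit over $S\times D$, and let $1-d$ be its mass. Using (3) and restricting the integrals to finitely many states, we get $\bar\eta(j)\ge\int p(\cdot,j,\cdot)\,d\eta$. The two sides have the same sum over $j$, so $\eta$ satisfies (2). If $d=0$, take $\mu=\eta$.

Suppose $d>0$. Then $k(\eta)+dc\le v$ for some $c$ in the convex hull of $K_\infty$. As each $G(\delta_j)$ is convex, (P) supplies $c'\ll c$ and $\mu_j\in G(\delta_j)$ with $k(\mu_j)\le c'$ for all $j$. Put $t_n(j)=\min(\bar\eta_n(j),\bar\eta(j))$, so that $\sum_jt_n(j)\to1-d$. When $\bar\eta(j)>0$, let $\eta^{(j)}$ be the normalized restriction of $\eta$ to the class of $j$. By (a) and (b),

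$$\mu=\sum_{j:\,\bar\eta(j)>0}t_n(j)\eta^{(j)}+\sum_j(\bar\eta_n(j)-t_n(j))\mu_j\in G(\nu).$$

Its cost is at most $k(\eta)+(1-\sum_jt_n(j))c'$, which is at most $v$ for large $n$. QED

**Theorem 3.1.** *Let $J(\sigma)$ be finite. Suppose that (P) holds, or that the mean empirical measures of $\sigma$ have a limit point in $P(S\times D)$. Then $k(\mu)\le J(\sigma)$ for some $\mu\in G(\nu)$.*

*Proof.* The mean empirical measures satisfy (3). Their state marginals are stopping laws, obtained by stopping at an independent uniform time. The reverse Fatou lemma gives (7) with $v=J(\sigma)$. So any limit point has cost at most $v$, and it lies in $G(\nu)$ by corollary 3.1. If there is no limit point, apply lemma 3.3. QED

## 4. Proof of the main results

**Theorem 4.1.** *Let $\nu$ be any initial law and $\sigma$ any strategy with $J(\sigma)$ finite. Suppose that (P) holds, or that the mean empirical measures of $\sigma$ have a limit point in $P(S\times D)$. Then there are a stable one-switch strategy $\sigma^*$ and a menu $A$ such that*

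$$J(\sigma^*)\le J(\sigma),\qquad\sum_i(|A(i)|-1)\le m,$$

*and $\sigma^*$ conforms to $A$ both before and after the switch. All its random choices, including the decision to switch, are made at the states with $|A(i)|\ge2$, of which there are at most $m$.*

We first obtain some finite excess and then reduce it to $m$. For a menu $A$, write

$$B=\{i:|A(i)|\ge2\},\qquad \mathcal E=\{(i,u):i\in B,\ u\in A(i)\}.$$

These sets are finite, and $N(A)=|\mathcal E|-|B|$. Outside $B$ the action is forced.

Let $\mu\in G$ conform to $A$, with $k(\mu)$ finite. For a class $C$ of $\mu$, let $\mathcal E_C$ be the set of pairs in $\mathcal E\cap(C\times D)$ charged by $\mu$. For $e\in\mathcal E_C$, play $e$ and continue until the next visit to $B$. Let $q(e,\cdot)$ be the law of the state then reached. Let $\beta_e$ be the expected counting measure of the pairs used before that visit, including $e$, and let $|\beta_e|$ be its total mass. For $x\in\mathbb R^{\mathcal E_C}$ consider the equations

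$$\sum_{e\text{ at }j}x(e)=\sum_ex(e)q(e,j),\qquad j\in B\cap C. \tag{8}$$

Their sum is an identity, so one of them is redundant.

**Lemma 4.1.** *Suppose that $C$ meets $B$.*

(i) *The vector $x(e)=\mu(e)$ solves (8), and $\sum_e\mu(e)\beta_e$ is the restriction of $\mu$ to $C\times D$. In particular $|\beta_e|$ and $k(\beta_e)$ are finite.*

(ii) *For any solution $x\ge0$ of (8), the measure $\sum_ex(e)\beta_e$ satisfies (2) and gives mass $x(e)$ to $e$. It charges only pairs in $C\times D$ that are charged by $\mu$.*

(iii) *$\mu^C$ is a finite convex combination of measures $\lambda\in G$ with $N(\lambda)=0$ that charge only pairs charged by $\mu^C$.*

*Proof.* Part (i) is the usual representation of an invariant measure by excursions from a set. Part (ii) follows from

$$\bar\beta_e(j)-\int p(\cdot,j,\cdot)\,d\beta_e=1\{e\text{ is at }j\}-q(e,j).$$

For (iii), consider the bounded polytope of solutions $x\ge0$ of (8) with $\sum_ex(e)|\beta_e|=1$. Take a vertex, and let $B'$ be the set of states at which it charges a pair. By (8), the charged pairs have $q(e,B')=1$. On these coordinates, (8) and the normalization thus have rank at most $|B'|$. The vertex therefore has at most $|B'|$ positive coordinates, one at each state of $B'$. Its measure has $N(\lambda)=0$. QED

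**Lemma 4.2.** *If $\mu\in G(\nu)$ and $k(\mu)$ is finite, there are a menu $A$ and $\mu'\in G(\nu;A)$ with $k(\mu')=k(\mu)$.*

*Proof. Step 1: a single class.* Fix a class $C$ of $\mu$ and $z\in C$. Start the chain at $z$, terminate it on return to $z$, and use the cost $(k,1,1_{S\setminus C})$. The strategy $\Phi^\mu$ is proper, with cost $T\,(k(\mu^C),1,0)$, where $T$ is the mean return time.

Apply lemma 3.2, and divide the expected state–action counts of the resulting strategy by $T$. This gives $\lambda^C\in G$, carried by $C\times D$, with $k(\lambda^C)=k(\mu^C)$ and $N(\lambda^C)<\infty$. It has a single class, since every charged state is reached from $z$ through charged pairs. By lemma 4.1(iii), or trivially if $N(\lambda^C)=0$, it is a convex combination of finitely many $\lambda^{C,l}\in G$ with $N(\lambda^{C,l})=0$. These charge only pairs charged by $\lambda^C$.

*Step 2: all classes together.* We lump the classes, much as in Ross & Varadarajan (1991). Partition $S$ into *blocks*, namely the classes of $\mu$ and the remaining singletons. Define a terminating model whose states are the blocks. At a block one may play any pair $(i,u)$ with $i$ in that block, at zero cost. The next block is then that of a state drawn from $p(i,\cdot,u)$. At a class $C$ one may also play $*_l$, which terminates at cost $k(\lambda^{C,l})$.

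A strategy for the original chain can be imitated in this model by privately sampling the exact state given its block. Since $\mu\in G(\nu)$, the lumped model has a proper strategy with cost $k(\mu)$.

Conversely, a lumped strategy can be carried out in the original chain. To play $(i,u)$ in a class, travel to $i$ and use $u$. To play $*_l$, travel to a state drawn from $\bar\lambda^{C,l}$ and stop. If a proper lumped strategy ends by $*_l$ at $C$ with probability $w_{C,l}$, it follows that $\sum w_{C,l}\lambda^{C,l}$ lies in $G(\nu)$ and has the same cost.

Apply lemma 3.2 to the lumped model, and let $\mu_1\in G(\nu)$ be the resulting measure. Then $k(\mu_1)=k(\mu)$. At all but finitely many $C$, at most one $*_l$ is used. On each remaining $C$, the measure $\mu_1$ charges only pairs charged by $\lambda^C$. Hence $N(\mu_1)<\infty$.

*Step 3: a common menu.* Repeat the construction of step 2 for $\mu_1$, now with a single terminating action $*$ of cost $k(\mu_1^C)$ at each class $C$ of $\mu_1$. Lemma 3.2 gives a lumped menu $\hat A$ and a measure $\mu'=\sum_Cw_C\mu_1^C$ with $k(\mu')=k(\mu)$. Define $A$ as follows.

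- Outside the classes, put $A(i)=\{u:(i,u)\in\hat A(\{i\})\}$.
- If $\hat A(C)$ consists of a single pair $(i_0,u_0)$, put $A(i_0)=\{u_0\}$ and $A(i)=\operatorname{supp}\Phi^{\mu_1}_i$ for the other $i\in C$.
- In any other class, put $A(i)=\operatorname{supp}\Phi_i^{\mu_1}\cup\{u:(i,u)\in\hat A(C)\}$.

In the second case $w_C=0$, and travelling to $i_0$ uses no action at $i_0$. So $\mu'$ and the strategy that attains it both conform to $A$. Finally, $N(A)<\infty$ because $N(\mu_1)$ and $N(\hat A)$ are finite. QED

Under a menu, stopping laws are described by finitely many flow variables, as in the linear programs of Hordijk & Kallenberg (1984) and Brázdil et al (2014). Let $\mu\in G$ conform to $A$, and let $\mathcal C$ be any family of its classes. The *sites* are the members of $\mathcal C$ and the singletons $\{i\}$ with $i\in B$ outside these members. Let

$$\mathcal E'=\mathcal E\setminus\bigcup_{C\in\mathcal C}\mathcal E_C ,$$

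and let $I_e$ be the site containing the state of $e\in\mathcal E'$.

Outside the sites the action is forced. Let $h(j,I)$ be the probability that the chain started at $j$ visits a site and that the first one visited is $I$, counting time zero. Put $b(I)=\sum_j\nu(j)h(j,I)$, and $Q(e,I)=\sum_jp(i,j,u)h(j,I)$ for $e=(i,u)$. For $y\in\mathbb R^{\mathcal E'}$ define

$$w_y=b+\sum_{e\in\mathcal E'}y(e)\big(Q(e,\cdot)-\delta_{I_e}\big). \tag{9}$$

**Lemma 4.3.** *Let $w$ be a probability vector on the sites. There are a strategy conforming to $A$ and an a.s. finite stopping time with $P(X_\tau\in I)=w(I)$ for all $I$ if and only if $w=w_y$ for some $y\ge0$.*

*In that case put $t(I)=w(I)+\sum_{I_e=I}y(e)$. The following routing rule attains $w$. On arrival at $I$, stop with probability $w(I)/t(I)$, or select a pair $e$ with $I_e=I$ with probability $y(e)/t(I)$. In the latter case travel to the state of $e$ if $I\in\mathcal C$, play $e$, and wait for the next arrival at a site.*

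*Proof.* If $u\in A(i)$ and $(i,u)\notin\mathcal E'$, then $\sum_jp(i,j,u)h(j,\cdot)=h(i,\cdot)$. Indeed, either $i$ lies in no site, or $(i,u)$ is charged by $\mu$ and keeps the chain in a member of $\mathcal C$. Hence

$$E\,h(X_{\tau\wedge n},\cdot)=w_{y_n},$$

where $y_n(e)$ is the expected number of uses of $e$ before $\tau\wedge n$. The left side tends pointwise to $w$. A finitely generated cone is closed under pointwise convergence, so $w=w_y$ for some $y\ge0$.

Conversely, let $w=w_y$. Put $M(I,\cdot)=\sum_{I_e=I}y(e)Q(e,\cdot)/t(I)$, with a zero row if $t(I)=0$. Then $t$ is summable and $t=b+tM$. Let $R$ be the set of sites reachable from $b$ through $M$, so that $t>0$ on $R$. Summing the equation over the complement of $R$ gives

$$w(R^c)+\sum_{I_e\in R^c}y(e)=\sum_{I_e\in R^c}y(e)Q(e,R^c).$$

So $w(R^c)=0$, and no flow passes from $R^c$ to $R$. Thus $t=b+tM$ also holds after restriction to $R$.

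It follows that $\sum_nbM^n\le t$. From every site of $R$ the expected number of arrivals is therefore finite, and $M^n\mathbf1\to0$ on $R$. By dominated convergence $tM^n\to0$ there. Hence $t=\sum_nbM^n$ on $R$, which is the expected number of arrivals under the routing rule. The rule stops at $I$ with probability $w(I)$, and these probabilities sum to one. QED

*Proof of theorem 4.1.* By theorem 3.1 and lemma 4.2, there are pairs $(A,\mu)$ with $\mu\in G(\nu;A)$ and $k(\mu)\le J(\sigma)$. Choose one with $N(A)$ least and, subject to this, with the fewest pairs of $\mathcal E$ charged by $\mu$. Suppose that $N(A)>m$. We count variables and equations, as Ross (1989) does, in a system with one variable for each pair in $\mathcal E$.

Let $\mathcal C$ consist of all the classes of $\mu$. Then $\mathcal E'$ is the set of uncharged pairs of $\mathcal E$. Lemma 4.3 gives $y^0\ge0$ such that $w_{y^0}$ equals $\bar\mu(C)$ at each class and vanishes at the other sites. If $y^0(e)=0$ for some $e$, then neither $\mu$, nor the routing rule, nor subsequent travel uses $e$. We could then delete $e$ from the menu. Hence $y^0\gg0$. Summing (9) now shows that $b$ and every $Q(e,\cdot)$ have mass one. So $w_y$ has total mass one for every $y$. Put $x^0(e)=\mu(e)>0$ for $e\in\mathcal E\setminus\mathcal E'$.

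The strictly positive vector $(y^0,x^0)\in\mathbb R^{\mathcal E}$ solves the following system in $(y,x)$:

- $w_y(\{i\})=0$ for each $i\in B$ outside the classes;
- for each class $C$ meeting $B$, the equations (8) with one omitted, together with $w_y(C)=\sum_{e\in\mathcal E_C}x(e)|\beta_e|$.

There are $|B|$ equations. For any nonnegative solution, $w_y$ is a probability vector, since (9) has no negative term at a class that misses $B$. Define

$$\mu_{y,x}=\sum_{C\cap B=\emptyset}w_y(C)\mu^C+\sum_{e\in\mathcal E\setminus\mathcal E'}x(e)\beta_e .$$

By lemma 4.1, this measure belongs to $G$, charges only pairs charged by $\mu$, and gives mass $w_y(C)$ to each class $C$. Routing followed by travel under $\Phi^\mu$ shows that $\mu_{y,x}\in G(\nu;A)$. The cost $k(\mu_{y,x})$ is affine in $(y,x)$ with nonnegative coefficients. These are finite, because the cost equals $k(\mu)$ at the strictly positive point $(y^0,x^0)$.

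Since $|\mathcal E|-|B|=N(A)>m$, some nonzero direction preserves the $|B|$ equations and the $m$ constraint costs. Choose its sign so that the cost $k_0$ does not increase and some coordinate decreases. This is possible: if $k_0$ strictly decreases, some coordinate must decrease, and if $k_0$ is constant, either sign is allowed. Move in this direction until a coordinate first vanishes.

If $y(e)=0$, then $e$ can be deleted from the menu as above. If $x(e)=0$, then $\mu_{y,x}$ charges fewer pairs of $\mathcal E$ than $\mu$ does. Both contradict the choice of $(A,\mu)$. Thus $N(A)\le m$.

To construct $\sigma^*$, apply lemma 4.3 again, now with $\mathcal C$ the family of classes that miss $B$. Put $w(C)=\bar\mu(C)$ for these classes. For each class meeting $B$, choose $z_C\in B\cap C$ and put $w(\{z_C\})=\bar\mu(C)$. Put $w=0$ at all other sites. This law is attainable under $A$, by (a).

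The routing rule now involves no travel. At a state of $B$ it draws an action or $*$ from a fixed law. On a member of $\mathcal C$ it selects $*$, and elsewhere it plays the forced action. This defines $\Psi$; at states of $B$ with $t=0$, choose any action from the menu. Let $\Phi=\Phi^\mu$ on the classes, and fix an action from the menu elsewhere. The resulting one-switch strategy switches in $C$ with probability $\bar\mu(C)$. It is therefore stable with $J(\sigma^*)=k(\mu)\le J(\sigma)$, and it randomizes only on $B$. QED

**Theorem 4.2.** *Assume (P), and suppose that (1) has a feasible strategy with $J_0<\infty$.*

(i) *If $G(\nu)$ is closed, then (1) has an optimal strategy of the form described in theorem 4.1.*

(ii) *$G(\nu)$ is closed if each state can be reached a.s. from $\nu$ under some strategy, which may depend on the state.*

(iii) *If no SRS has two positive recurrent classes, then $G(\nu)$ is closed. In this case (1) has an optimal SRS $\Phi$ that a.s. enters a positive recurrent class and satisfies $\sum_i(|\operatorname{supp}\Phi_i|-1)\le m$.*

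*Proof.* (i) Let $\alpha_0$ be the infimum in (1). Theorem 3.1 gives $\mu_n\in G(\nu)$ with $k(\mu_n)\le(\alpha_0+1/n,\alpha_1,\dots,\alpha_m)$. Apply lemma 3.3 to $(\mu_n)$. As $G(\nu)$ is closed, either alternative gives $\mu\in G(\nu)$ with $k(\mu)\le(\alpha_0,\dots,\alpha_m)$. Hence an optimal strategy exists, and theorem 4.1 applies to it.

(ii) Drawing the target at random shows that every law on $S$ is a stopping law. So $G(\nu)=G$, which is closed.

(iii) Each element of $G$ has a single class. Any two such classes meet, since otherwise the two strategies could be combined into an SRS with two positive recurrent classes. By theorem 3.1, $G(\nu)$ contains some $\mu$. Given $\lambda\in G$, reach the class of $\mu$, travel to a state common to both classes, and then travel in the class of $\lambda$. This shows that $G(\nu)=G$.

Let $(\Psi,\Phi)$ be the optimal strategy constructed in (i), and let $C$ be the single class in which it switches. The SRS equal to $\Psi$ outside $C$ and to $\Phi$ on $C$ enters $C$ a.s. It has the same costs and conforms to the same menu. QED

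Part (iii) contains theorem 4.1 of Borkar (1990), without the assumption of stability under local perturbation. (The bound printed there as $\sum_ir_i\le m$ has to be read as $\sum_i(r_i-1)\le m$.)

If $k$ is bounded, both theorems also hold with $J_l(\sigma)$ replaced by $\limsup_n\int k_l\,d\eta_n$. Indeed, (7) holds for this criterion, and the two criteria agree whenever the pathwise averages converge a.s.

We close with four examples which show the limits of the theorems.

*Example 1 (the switch is needed).* This example is of a known type (Hordijk & Kallenberg 1984; Brázdil et al 2014). The chain starts at state 1, where it may stay or move to the absorbing state 2. Let $k_0=1_{\{1\}}$, $k_1=1_{\{2\}}$ and $\alpha_1=1/2$. Every strategy has $J_0+J_1=1$, and the optimal value is $1/2$. Every SRS has $J_1\in\{0,1\}$, so none is optimal.

*Example 2 (the bound $m$ is sharp).* Let $S=\{1,\dots,m\}$ and $D=\{0,1\}$, with the next state uniform whatever the action. Put $k_0=1-u$, $k_l=u1\{i=l\}$ and $\alpha_l=1/(2m)$. Since $\sum_{l=0}^mJ_l\ge1$, the optimal value is $1/2$, attained by tossing a fair coin. Always playing 1 at some state is infeasible. Always playing 0 at some state forces $J_0>1/2$ for a feasible strategy. So an optimal strategy uses both actions at all $m$ states.

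*Example 3 (an optimum need not exist).* Following Bather (1973), let $m=0$, $S=\{1,2,3\}$ and $D=[0,1/2]$. From the initial state 1, action $u$ leads to 2 with probability $u$, to 3 with probability $u^2$, and otherwise back to 1. States 2 and 3 are absorbing. The cost is 0 at state 2 and 1 elsewhere. A constant action $u>0$ costs $u/(1+u)$, so the infimum is 0. It is not attained, because a strategy that can reach 2 can also reach 3.

*Example 4 (some condition at infinity is needed).* Take the classical model (Ross 1983) with $m=0$, started at 1, in which one may stay at $i$ at cost $1/i$ or advance to $i+1$ at cost 1. Staying $i$ times at each $i$ gives $J_0=0$. Under any menu, the chain either remains at some state for ever or eventually advances at every step. In both cases the average cost is positive. Thus the conclusion of theorem 4.1 fails here, even with an arbitrary finite excess.
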